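\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,a4wide}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\re}{{\mathbb{R}}}
\newcommand{\E}{{\mathbb{E}}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Bernoulli sums and a short proof of the binomial Poincar\'{e} inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Hillion, Johnson and Yu proved a sharp Poincar\'{e} inequality for the binomial
law with parameters $n \geq 1$ and $t \in (0,1)$, in which the derivative
$\nabla_n$ mixes left and right differences. Their proof diagonalizes an
operator by means of Krawtchouk polynomials. We give a short proof of the same
theorem, including its equality cases, using only conditional expectations with
respect to independent Bernoulli variables. The two sides of the inequality turn
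out to be the same sum of second moments, except that one side conditions on
fewer variables than the other.
\end{abstract}

\section{Introduction and main results}

A Poincar\'{e} inequality bounds the variance of a function by the mean square
of its derivative. On the integers one must first choose a derivative, the usual
candidates being $\nabla^l f(k) = f(k)-f(k-1)$ and $\nabla^r f(k) = f(k+1)-f(k)$.
For the binomial weights $b_{n,t}(k) = \binom{n}{k} t^k (1-t)^{n-k}$, Hillion,
Johnson and Yu \cite{hjy} proposed a mixture of the two.

\begin{defi} \label{def:nabla}
For an integer $n \geq 1$ and a function $f : \{0,\ldots,n\} \to \re$, put
\begin{equation} \label{eq:nabla}
\nabla_n f(k) = \frac{k}{n} \nabla^l f(k) + \frac{n-k}{n} \nabla^r f(k),
\qquad 0 \leq k \leq n,
\end{equation}
where a term with coefficient zero is omitted.
\end{defi}

Our purpose is to give a simpler proof of their main result
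\cite[Theorem 1.3]{hjy}.

\begin{thm}[Hillion, Johnson and Yu] \label{thm:main}
Let $n \geq 1$ and $t \in (0,1)$. If $f : \{0,\ldots,n\} \to \re$ has mean zero
under $b_{n,t}$, then
\begin{equation} \label{eq:main}
\sum_{k=0}^n b_{n,t}(k) f(k)^2
\leq n t(1-t) \sum_{k=0}^n b_{n,t}(k) \left( \nabla_n f(k) \right)^2.
\end{equation}
The functions attaining equality are exactly the linear combinations of
\[
\phi_1(k) = \frac{k-nt}{1-t} \qquad \mbox{and} \qquad
\phi_n(k) = n! \left( \frac{-t}{1-t} \right)^{n-k}.
\]
\end{thm}

The idea is to write a binomial variable as a sum $S = X_1 + \cdots + X_n$ of
independent Bernoulli variables. Then $\nabla_n f(S)$ is the average of the $n$
partial differences $G_i = \nabla^r f(S-X_i)$. Proposition \ref{prop:key} below
shows that (\ref{eq:main}), divided by $t(1-t)$, is the statement
\begin{equation} \label{eq:idea}
\sum_{i=1}^n \E \left[ \E(G_i \mid X_1,\ldots,X_{i-1})^2 \right]
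\leq \sum_{i=1}^n \E \left[ \E(G_i \mid X_1,\ldots,X_{n-1})^2 \right].
\end{equation}
This holds term by term, by Jensen's inequality, and the term $i=1$ determines
the equality cases.

The only earlier proof of Theorem \ref{thm:main} that we know is the original
one, which parallels Chernoff's use of Hermite polynomials for the normal law
\cite{chernoff}. It computes the adjoint of $\nabla_n$, quotes the generating
function and orthogonality of the Krawtchouk polynomials, derives two ladder
relations, and expands $f$ in the resulting eigenbasis. None of these steps is
needed here. The spectral argument does give further information, namely the
higher eigenvalues, which we do not compute. The theorem is also discussed in
Johnson's survey \cite[Section 5]{johnson}.

The left side of (\ref{eq:idea}) is classical. It is the martingale
decomposition of the variance used in the standard proof of the Efron--Stein
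inequality \cite{efron,steele}; see \cite[Section 3.1]{blm}. Monotonicity
properties of the terms in such decompositions are also known (see Deslandes and
Houdr\'{e} \cite{deslandes} and the references there), and Chen \cite{chen} used
martingales to prove inequalities of Chernoff's type. However, the Efron--Stein
argument bounds the left side of (\ref{eq:idea}) by $\sum_i \E[G_i^2]$, and so
gives only
\begin{equation} \label{eq:weak}
\Var f(S) \leq n t(1-t) \, \E \left[ \frac{S}{n} \left(\nabla^l f(S)\right)^2
+ \frac{n-S}{n} \left(\nabla^r f(S)\right)^2 \right].
\end{equation}
This is Klaassen's binomial inequality \cite{klaassen}, in the form given by
Ernst, Reinert and Swan \cite[Example 3.13]{ers}. It is weaker than
(\ref{eq:main}), since it has an average of squares in place of the square of an
average. The step we have not found elsewhere is the identification of the right
side of (\ref{eq:main}) with that of (\ref{eq:idea}), up to the factor $t(1-t)$.
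All the steps, classical or not, are proved below.

Section \ref{sec:bernoulli} expresses $\nabla_n$ in terms of Bernoulli variables,
and recovers in passing the translation formula of \cite{hjy}. Section
\ref{sec:poincare} computes the two sides of (\ref{eq:main}) and deduces Theorem
\ref{thm:main}.

\section{Bernoulli sums and the translation problem} \label{sec:bernoulli}

Let $X_1,\ldots,X_n$ be independent, each equal to $1$ with probability $t$ and
to $0$ otherwise, so that $S = X_1+\cdots+X_n$ has law $b_{n,t}$. Given
$f : \{0,\ldots,n\} \to \re$, put
\[
G_i = \nabla^r f(S-X_i), \qquad 1 \leq i \leq n.
\]
Both $f(S-X_i)$ and $G_i$ are functions of the variables $X_j$ with $j \neq i$.
Checking the cases $X_i=0$ and $X_i=1$ gives
\begin{equation} \label{eq:affine}
f(S) = f(S-X_i) + X_i G_i.
\end{equation}
Moreover, $G_i = \nabla^l f(S)$ for the $S$ indices with $X_i=1$, and
$G_i = \nabla^r f(S)$ for the other $n-S$ indices. Hence
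\begin{equation} \label{eq:average}
\nabla_n f(S) = \frac{1}{n} \sum_{i=1}^n G_i.
\end{equation}

These two identities also explain the translation formula
\cite[Theorem 1.2]{hjy}, although we will not need it. If each $X_i$ is given its
own parameter $t_i$, then (\ref{eq:affine}) shows that $\E f(S)$ is affine in
$t_i$ with slope $\E G_i$. On the diagonal $t_1 = \cdots = t_n = t$, the chain
rule and (\ref{eq:average}) give
$\frac{\partial}{\partial t} \E f(S) = n \, \E [\nabla_n f(S)]$. This is the
familiar argument for the Margulis--Russo formula \cite{margulis,russo}.

\section{Proof of the Poincar\'{e} inequality} \label{sec:poincare}

Fix $n \geq 1$ and $t \in (0,1)$. Write $\E_i$ for conditional expectation given
$X_1,\ldots,X_i$, with $\E_0 = \E$, and write
\[
\bar f(k) = (1-t) f(k) + t f(k+1), \qquad 0 \leq k \leq n-1,
\]
for the average of $f$ over one Bernoulli step.

\begin{prop} \label{prop:key}
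Every function $f : \{0,\ldots,n\} \to \re$ satisfies
\begin{enumerate}
\item \label{part:var}
$\displaystyle \Var f(S)
= t(1-t) \sum_{i=1}^n \E \left[ (\E_{i-1} G_i)^2 \right]$,
\item \label{part:energy}
$\displaystyle n \, \E \left[ (\nabla_n f(S))^2 \right]
= \sum_{i=1}^n \E \left[ (\E_{n-1} G_i)^2 \right]$.
\end{enumerate}
\end{prop}

\begin{proof}
{\bf Part \ref{part:var}:} By independence, $\E_i$ and $\E_{i-1}$ agree on
$f(S-X_i)$ and on $G_i$, which do not involve $X_i$. So (\ref{eq:affine}) gives
\[
f(S) - \E f(S) = \sum_{i=1}^n \bigl( \E_i f(S) - \E_{i-1} f(S) \bigr)
= \sum_{i=1}^n (X_i - t) \, \E_{i-1} G_i.
\]
Now square and take expectations. Since $X_i-t$ is independent of
$X_1,\ldots,X_{i-1}$, with mean $0$ and variance $t(1-t)$, the cross terms vanish
and the diagonal terms give the stated sum.

{\bf Part \ref{part:energy}:} By (\ref{eq:average}) and symmetry in
$X_1,\ldots,X_n$,
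\[
n \, \E \left[ (\nabla_n f(S))^2 \right]
= \frac{1}{n} \sum_{j=1}^n \sum_{i=1}^n \E [G_i G_j]
= \sum_{i=1}^n \E [G_i G_n].
\]
The term $i=n$ has the required form, since $\E_{n-1} G_n = G_n$. For $i<n$, put
$T_i = S - X_i - X_n$. Given $T_i$, the variables
\[
G_i = \nabla^r f(T_i + X_n) \qquad \mbox{and} \qquad G_n = \nabla^r f(T_i + X_i)
\]
are independent, each with mean $\nabla^r \bar f(T_i)$. Hence
$\E[G_i G_n] = \E[(\nabla^r \bar f(T_i))^2]$. This too has the required form,
because averaging $G_i$ over $X_n$ gives
\begin{equation} \label{eq:onestep}
\E_{n-1} G_i = \nabla^r \bar f(T_i), \qquad i<n.
\end{equation}
Summing over $i$ finishes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
The variable $\E_{i-1} G_i = \E_{i-1} (\E_{n-1} G_i)$ is an orthogonal projection
of $\E_{n-1} G_i$. So Proposition \ref{prop:key} and Pythagoras' theorem give
\begin{equation} \label{eq:deficit}
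n t(1-t) \, \E \left[ (\nabla_n f(S))^2 \right] - \Var f(S)
= t(1-t) \sum_{i=1}^{n-1} \E \left[ (\E_{n-1} G_i - \E_{i-1} G_i)^2 \right]
\geq 0,
\end{equation}
which proves (\ref{eq:main}).

Equality holds if and only if $\bar f$ is affine. For $n=1$ both conditions are
automatic, so let $n \geq 2$. If the term $i=1$ of (\ref{eq:deficit}) vanishes,
then $\nabla^r \bar f(T_1) = \E G_1$ by (\ref{eq:onestep}). Since $T_1$ takes each
value in $\{0,\ldots,n-2\}$ with positive probability, $\bar f$ is affine.
Conversely, if $\bar f$ is affine, then (\ref{eq:onestep}) shows that
$\E_{n-1} G_i$ is constant for each $i<n$, and every term of the sum vanishes.

The linear map $f \mapsto \bar f$ sends $a(k-t)+b$ to $ak+b$. Its kernel consists
of the solutions of $f(k) = \frac{-t}{1-t} f(k+1)$, which are the multiples of
$\phi_n$. Thus $\bar f$ is affine exactly when $f$ is an affine function plus a
multiple of $\phi_n$, that is, when $f = \alpha \phi_1 + \beta \phi_n + \gamma$
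for some constants $\alpha, \beta, \gamma$. Finally, $\E \phi_1(S) = 0$ and
$\E \phi_n(S) = \E \bar\phi_n(S-X_n) = 0$, so such a function has mean zero if
and only if $\gamma = 0$.
\end{proof}

\end{document}
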